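\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{Sharp convergence rates in the non-uniform ISS small-gain theorem\\ for spatially invariant networks on orthants}
\author{Claude}
\date{Autonomous unpublished manuscript}

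\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the components of a network can converge under the uniform small-gain condition. The network is indexed by the orthant $\Z_+^d$, its subsystems have a common transient bound and a common external gain, and its gain operator is spatially invariant and of finite range. For a fixed accuracy and a fixed bound on the initial state, the components within distance $N$ of the corner settle in time $O(N)$ if $d=1$, in time $O(N^2)$ if $d=2$, and within a tower of exponentials of fixed height if $d=3$. Each further dimension adds one level of the Ackermann hierarchy. If the transient bound is exponential and the small-gain margin is linear, then each component converges at least at the rate $e^{-\rho t}$, $t^{-\rho}$ or $2^{-\rho\log^*t}$ for $d=1,2,3$, respectively, with some $\rho>0$. In every dimension, a single network of identical scalar differential equations with Lipschitz nearest-neighbor coupling shows that only the constants in these bounds can be improved.

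\smallskip
\noindent\emph{Keywords:} input-to-state stability, small-gain theorem, infinite networks, convergence rates, vector addition systems.
\end{abstract}

\section{Introduction}

Vehicle platoons, formations and arrays of actuators are built by repeating one pattern of couplings many times. If the number of agents is large or unknown, such a system is often modeled by an infinite network. A platoon with a leader then becomes a half-line, and a formation seen from one of its corners becomes a quadrant or an octant. A stability theorem for the infinite model is most useful if it also says how long a given agent needs to settle.

Input-to-state stability (ISS) \cite{Son89} and the small-gain theorems of \cite{JTP94,DRW07} derive the stability of a finite nonlinear network from that of its parts. For infinite networks, the linear spatially invariant case is classical \cite{BPD02}. With linear Lyapunov gains, a spectral condition yields exponential ISS \cite{KMS21}. With nonlinear gains, ISS follows from a common transient bound and the monotone limit property of the gain operator \cite{MKG21}.

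The \emph{uniform small-gain condition} asks less of the gain operator. Mironchenko \cite{Mir21} proved that it implies \emph{non-uniform ISS}, provided that every subsystem has finitely many neighbors and that overshoots and external gains are uniformly bounded. This means that the network is uniformly globally stable and that each component obeys an ISS estimate with a $\KL$-function of its own. The proof passes to limits superior and gives no information on these functions. Later work on gain operators \cite{KZ21,Kaw25} studies componentwise attractivity in detail, and \cite{Kaw25} constructs paths of strict decay for finite subnetworks with coercivity bounds independent of the subnetwork. To our knowledge, no convergence rate has been obtained for nonlinear infinite networks under the uniform small-gain condition alone.

\emph{How non-uniform can the convergence be?} No rate exists if the subsystems may be arbitrarily slow. None exists either if the gains may vary from site to site (Remark~\ref{rem:no-rate}). We remove both sources of non-uniformity and find that what remains is governed by the dimension of the orthant.

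\subsection*{Contribution}

We consider networks on $\Z_+^d$ whose subsystems have a common transient bound and a common external gain. The gain operator is spatially invariant, has finite range and satisfies the uniform small-gain condition. The subsystems may be infinite-dimensional and different from each other. Their gains may be combined by a maximum, by a sum, or by any other monotone rule.

The results are simplest to state if the transient bound is exponential and the small-gain margin is linear. Consider the time after which all components within distance $N$ of the corner stay below $2^{-k}$ times the norm of the initial state, up to a term depending on the input. \emph{This time is at most $c\,\Phi_d(N,ck)$ (Theorem~\ref{thm:upper}), and the bound is sharp up to the value of the constant $c$ (Theorem~\ref{thm:lower}).} The table shows $\Phi_d$ and the resulting worst-case decay of a fixed component, which is sharp up to the value of $\rho>0$ and a constant factor.

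\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
dimension & $\Phi_d(N,k)$ & decay of a fixed component\\ \hline
$1$ & $N+k$ & $e^{-\rho t}$\\
$2$ & $2^kN^2$ & $t^{-\rho}$\\
$3$ & tower of $k$ twos with $N$ on top & $2^{-\rho\log^*t}$\\
$d\ge4$ & $F_{d-1}^{\circ k}(N)$ & $2^{-\rho\alpha_d(t)}$
\end{tabular}
\end{center}

Here $F_d$ is the $d$-th function of the Ackermann hierarchy, and $\alpha_d$ is its inverse. For general transient bounds and margins the bound is $c\,\Phi_d(N,c)$, where $c$ now depends on the accuracy and on the size of the initial state.

The lower bounds are attained by a scalar equation on the standard grid,
\[
\dot x_n=-x_n+\max_{z\in\{\pm e_1,\dots,\pm e_d\}}\gamma_z(|x_{n+z}|)+u,\qquad n\in\Z_+^d,
\]
with zero boundary values and globally Lipschitz gains $\gamma_z$. It satisfies every hypothesis of \cite[Theorem 5.1]{Mir21}. For $d=3$, a component next to the corner tends to zero more slowly than $1/\log\log\cdots\log t$, for any fixed number of logarithms. We also show that the table gives the best componentwise bounds that hold for all finite subnetworks at once (Theorem~\ref{thm:finite}).

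The proofs translate gain operators into vector addition systems with states, and back. The combinatorial tools come from that theory. Bounds on the length of runs in a fixed dimension go back to \cite{HRHY86}; see also \cite{BCK18,KLV20}. Memoryless strategies in multidimensional energy games are due to \cite{BJK10,CDHR10}. The doubling loop and the nested loops that produce Ackermannian growth are those of \cite{HP79,MM81}. What is new here are the two translations and the rates they yield. For the lower bound, the whole finite control has to be stored in the amplitude of one scalar signal, through monotone gains and without losing the linear margin.

The closest phenomenon that we know of concerns monotone cellular automata with several levels. In one dimension an eroder erases finite islands in linear time, whereas in two dimensions it may need quadratic or exponential time; see \cite{GT18} and \cite[Section 8]{Gac23}. That problem concerns finitely supported states on the whole lattice and involves no small-gain condition.

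\medskip
\noindent\textbf{Notation.}
Let $\N=\{1,2,\dots\}$ and $\Z_+=\N\cup\{0\}$. The classes $\Kinf$ and $\KL$ have their usual meaning. On $\R^d$ we use the norm $|n|=\max_i|n_i|$ and the unit vectors $e_1,\dots,e_d$. Throughout, $I:=\Z_+^d$, $\ell_\infty(I)^+$ is the cone of bounded nonnegative families, and $\one$ is the family of ones. The $k$-th iterate of a map $f$ is $f^{\circ k}$. For $N\in\Z_+$ put
\[
F_1(N):=2N,\qquad F_{j+1}(N):=F_j^{\circ N}(1).
\]
Thus $F_2(N)=2^N$, and $F_3(N)$ is a tower of $N$ twos. By induction, all $F_j$ are increasing and
\begin{equation}\label{eq:F}
F_j(N)\ge2N,\qquad F_{j+1}(N+1)\ge2F_{j+1}(N),\qquad F_j^{\circ k}(N)\le F_{j+1}(k+N).
\end{equation}
For $j\ge2$ we have $F_j(N)\ge2^N$, so every polynomial is bounded on $\N$ by some iterate of $F_j$. For $N,k\in\N$ and $t\ge1$ define
\[
\Phi_d(N,k):=\begin{cases}N+k,&d=1,\\ 2^kN^2,&d=2,\\ F_{d-1}^{\circ k}(N),&d\ge3,\end{cases}
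\qquad\qquad
\alpha_d(t):=\max\{j\in\Z_+:F_d(j)\le t\}.
\]
Then $\alpha_1(t)=\lfloor t/2\rfloor$, $\alpha_2(t)=\lfloor\log_2t\rfloor$, and $\alpha_3$ differs from the iterated logarithm $\log^*$ by at most one.

\section{Interconnections on an orthant}

We use control systems and interconnections in the sense of \cite[Sections 2, 3]{Mir21}, with time set $\R$ or $\Z$, and recall the properties that we need.

For every site $n\in I$, let $\Sigma_n$ be a forward complete control system with a normed state space $X_n$ and a transition map $\bar\phi_n$, which is causal and has the cocycle property. Its inputs are the states $w=(w_j)_{j\ne n}$ of the other subsystems and an external input $u\in\Uc$. Time shifts do not increase the norm of $\Uc$.

The interconnection $\Sigma$ is always assumed to be well-defined. It is then a control system on the space $X$ of bounded families $x=(x_n)_{n\in I}$, with the norm $\|x\|=\sup_n\|x_n\|$. Its trajectories $\phi(\cdot,x,u)$ are continuous and satisfy $\phi_n(t,x,u)=\bar\phi_n(t,x_n,(\phi_{\ne n},u))$. A trajectory with a finite maximal existence time is unbounded (the BIC property).

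\emph{All quantities indexed by a site outside $I$ are set to zero.}

\begin{assumption}\label{ass:iss}
There are a finite nonempty set $Z\subset\Z^d\setminus\{0\}$, a nondecreasing function $\mu:\R_+^Z\to\R_+$ with $\mu(0)=0$, and functions $\beta\in\KL$, $\gamma\in\Kinf$ such that for all $n\in I$, $x_n$, $w$, $u$ and $t\ge0$
\begin{equation}\label{eq:iss}
\|\bar\phi_n(t,x_n,(w,u))\|\le\beta(\|x_n\|,t)+\mu\big((\|w_{n+z}\|_{[0,t]})_{z\in Z}\big)+\gamma(\|u\|).
\end{equation}
\end{assumption}

Here $\|\cdot\|_{[0,t]}$ is the supremum norm on $[0,t]$. The semimaximum formulation of \cite{Mir21} is the case $\mu(s)=\max_z\gamma_z(s_z)$, and the summation formulation of \cite{MKG21} is the case $\mu(s)=\sum_z\gamma_z(s_z)$. The \emph{gain operator} on $\ell_\infty(I)^+$ is
\[
\Gamma(v)_n:=\mu\big((v_{n+z})_{z\in Z}\big),\qquad n\in I.
\]

\begin{assumption}\label{ass:mbi}
There is $\xi\in\Kinf$ such that for all $v,w\in\ell_\infty(I)^+$
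\[
v\le\Gamma(v)+w\quad\Rightarrow\quad\|v\|\le\xi(\|w\|).
\]
\end{assumption}

This is the monotone bounded invertibility of $\id-\Gamma$. It is equivalent to the uniform small-gain condition $\operatorname{dist}(\Gamma(v)-v,\ell_\infty(I)^+)\ge\xi^{-1}(\|v\|)$, see \cite{MKG21}, and we call $\xi^{-1}$ the \emph{margin}. We say that $\Sigma$ has \emph{linear bounds} if for some $C\ge1$ one can take
\begin{equation}\label{eq:linear}
\beta(r,t)=Cre^{-t/C},\qquad\xi(s)=Cs.
\end{equation}
The function $\mu$ may still be nonlinear.

\begin{definition}
Put $\hat\gamma(s):=2\xi(3\gamma(s))$. For $N\in\N$ and $r,\ep>0$, the \emph{settling time} $\tau(N,r,\ep)$ is the infimum of all $t_0\ge0$ such that
\[
|n|\le N,\quad\|x\|\le r,\quad u\in\Uc,\quad t\ge t_0\quad\Rightarrow\quad\|\phi_n(t,x,u)\|\le\ep+\hat\gamma(\|u\|).
\]
\end{definition}

By \cite[Proposition 4.1]{Mir21}, a uniformly globally stable network with finite settling times is non-uniformly ISS. Our lower bounds use only the input $u=0$, so they do not depend on the choice of $\hat\gamma$. The upper bounds use the dynamics only through the next lemma, whose first part is the argument for uniform global stability from \cite{DRW07,MKG21}.

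\begin{lemma}\label{lem:tails}
Under Assumptions~\ref{ass:iss} and~\ref{ass:mbi}, $\Sigma$ is forward complete. For all $x$ and $u$, the nonincreasing functions $Y_n(t):=\sup_{s\ge t}\|\phi_n(s,x,u)\|$, $n\in I$, satisfy
\begin{align}
Y_n(0)&\le\xi\big(\beta(\|x\|,0)+\gamma(\|u\|)\big),\label{eq:ugs}\\
Y_n(t+T)&\le\beta(Y_n(t),T)+\mu\big((Y_{n+z}(t))_{z\in Z}\big)+\gamma(\|u\|),\qquad t,T\in\Z_+.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let the trajectory exist on $[0,t]$, and put $v_n:=\|\phi_n\|_{[0,t]}$. By continuity, $v\in\ell_\infty(I)^+$. By \eqref{eq:iss}, $v\le\Gamma(v)+(\beta(\|x\|,0)+\gamma(\|u\|))\one$. Assumption~\ref{ass:mbi} bounds $\|v\|$ by the right-hand side of \eqref{eq:ugs}, which does not depend on $t$. Forward completeness follows from the BIC property. For \eqref{eq:step}, use the cocycle property to apply \eqref{eq:iss} on $[t,s]$, and take the supremum over $s\ge t+T$.
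\end{proof}

\section{Vector addition systems and their properties}

The two lemmas of this section are known in substance. We prove them in the form that we need.

\begin{definition}
A \emph{vector addition system with states} (VASS) of dimension $d$ consists of a finite set $P$ of states and a finite set of edges $(p,z,q)\in P\times\Z^d\times P$. Such an edge has source $p$, target $q$ and \emph{effect} $z$. The effect of a walk is the sum of the effects of its edges. A \emph{configuration} is a pair $(p,n)\in P\times\Z_+^d$. A \emph{run} from $(p,n)$ is a walk starting at $p$ whose \emph{positions} $n,\ n+z_1,\ n+z_1+z_2,\dots$ all lie in $\Z_+^d$. Its length is the number of its edges.

A VASS is \emph{terminating} if no closed walk of positive length has its effect in $\Z_+^d$. By $\Vc_d(m,b)$ we denote the class of terminating VASS of dimension $d$ that have at most $m$ states and satisfy $|z|\le b$ on all edges.
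\end{definition}

A run of a terminating VASS never repeats a configuration. For the next lemma, compare \cite{HRHY86,BCK18}.

\begin{lemma}\label{lem:runs}
For all $d,m,b\in\N$ there is $c\in\N$ with the following property. Let a run of a VASS in $\Vc_d(m,b)$ have length $L$ and lead from the position $n$ to the position $n'$, and let $N\in\N$ satisfy $|n|\le N$. Then:
\begin{enumerate}[label=(\roman*)]
\item if $d=1$, then $L+1+m(n'+b)\le mn+c$;
\item if $d=2$, then $|n'|+b\le cN$ and $L+1\le cN^2$;
\item if $d\ge3$, then $|n'|+b\le F_{d-1}^{\circ c}(N)$ and $L+1\le F_{d-1}^{\circ c}(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b$. Let $B_d(m,N)$ be the supremum of $|n'|$ over all runs as in the statement. It is nondecreasing in $m$ and $N$, and it is at least $N$. Below, $c_1,c_2,\dots\in\N$ depend only on $d$ and $b$. We use the fact that the edges of any walk can be split into simple cycles and a path with fewer than $m$ edges.

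\smallskip\noindent\textbf{Dimension one.}
Each simple cycle has at most $m$ edges and has effect at most $-1$. Hence $B_1(m,N)\le N+bm$. The splitting contains at least $(L-m)/m$ cycles, so $n'\le n+bm-(L-m)/m$. This gives (i).

\smallskip\noindent\textbf{Lowering the dimension.}
Let $d\ge2$. A run consists of at most $m$ pieces, joined by single edges, each of which stays in one strongly connected component. Consider a piece that starts at a position $n$ with $|n|\le N$. Let $D$ be the convex cone generated by $0$ and the effects of the simple cycles of its component.

Suppose that $D$ contains a vector with positive coordinates. Then some combination of these effects with coefficients in $\Z_+$ has positive coordinates. Inserting enough copies of the corresponding cycles into a closed walk through all states of the component, we obtain a closed walk with positive effect, which is excluded. So $D$ can be separated from the open positive orthant: there is $a\in\R_+^d$ with $|a|=1$ and $a\cdot y\le0$ for all $y\in D$.

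Pick $i$ with $a_i=1$. Every position $\tilde n$ of the piece satisfies
\[
\tilde n_i\le a\cdot\tilde n\le a\cdot n+dbm\le K,\qquad\text{where }K:=d(N+bm).
\]
Store the $i$-th coordinate, with range $\{0,\dots,K\}$, in the state. The piece becomes a run of a VASS of dimension $d-1$ with at most $m(K+1)$ states. This VASS is terminating, because each of its closed walks is a closed walk of the original VASS with effect zero in the $i$-th coordinate. Hence all positions of the piece, and the first position of the next piece, have norm at most
\[
G(N):=b+K+B_{d-1}\big(m(K+1),N\big).
\]
As $G$ is nondecreasing and $G(N)\ge N$, we obtain $B_d(m,N)\le G^{\circ m}(N)$.

\smallskip\noindent\textbf{Solving the recursion.}
For $d=2$ we have $G(N)\le c_1m^2N$, and thus
\begin{equation}\label{eq:B2}
B_2(m,N)\le(c_1m^2)^mN.
\end{equation}
In particular, $N\mapsto B_2(N,N)$ is bounded on $\N$ by an iterate of $F_2$.

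Let $d\ge3$, and assume that $B_{d-1}(N,N)\le F_{d-1}^{\circ c_2}(N)$ for all $N\in\N$. If $N\ge m$, then $N$, $K$ and $m(K+1)$ are at most $c_3N^2$, so that $G(N)\le F_{d-1}^{\circ c_4}(N)$. Therefore
\begin{equation}\label{eq:Bd}
B_d(m,N)\le F_{d-1}^{\circ c_4m}\big(\max\{m,N\}\big),\qquad m,N\in\N.
\end{equation}
By \eqref{eq:F}, $B_d(N,N)\le F_d((c_4+1)N)\le F_d^{\circ c_5}(N)$. This closes the induction, so \eqref{eq:Bd} holds for all $d\ge3$.

Finally, no configuration is repeated, so $L+1\le m(B_d(m,N)+1)^d$. For fixed $m$, claims (ii) and (iii) now follow from \eqref{eq:B2} and \eqref{eq:Bd}.
\end{proof}

The second lemma allows us to treat an arbitrary monotone function $\mu$. It restates the fact that the opponent in a multidimensional energy game with unknown initial credit needs no memory \cite{BJK10,CDHR10}.

Let $P$ be a finite set. For each $p\in P$, let $\Ac_p$ be a nonempty finite family of finite, possibly empty, subsets of $\Z^d\times P$, which we call \emph{clauses}. A set $H\subset P\times I$ is \emph{self-supporting} if for every $(p,n)\in H$ and every $A\in\Ac_p$ there is $(z,q)\in A$ with $(q,n+z)\in H$. Put $H_p:=\{n:(p,n)\in H\}$, and say that $p$ \emph{occurs} in $H$ if $H_p\ne\emptyset$.

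\begin{lemma}\label{lem:select}
Suppose that $p_0\in P$ occurs in no self-supporting set. Then one can select clauses $A_p\in\Ac_p$, $p\in P$, so that the VASS with the edges $(p,z,q)$, $(z,q)\in A_p$, is terminating after the states not reachable by a walk from $p_0$ have been removed.
\end{lemma}

\begin{proof}
Suppose that some family $\Ac_p$ contains at least two clauses, and partition it into nonempty parts $\Ac'$ and $\Ac''$. We claim that the hypothesis is preserved if $\Ac_p$ is replaced by a suitable one of these parts.

Otherwise, $p_0$ occurs in sets $H'$ and $H''$ that are self-supporting after the first and the second replacement, respectively. Then $p$ occurs in both sets, since otherwise one of them would be self-supporting for the original families. Define
\[
\tilde H':=\{(q,n+y):(q,n)\in H',\ y\in H''_p\},\qquad
\tilde H'':=\{(q,n+y):(q,n)\in H'',\ y\in H'_p\}.
\]
These are unions of translates of $H'$ and $H''$ by vectors in $I$, so they are self-supporting after the respective replacements. Moreover, $\tilde H'_p=H'_p+H''_p=\tilde H''_p$. Hence $\tilde H'\cup\tilde H''$ is self-supporting for the original families. As $p_0$ occurs in this set, we have a contradiction.

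Repeating the step, we arrive at families with one clause each. The configurations of an infinite run then form a self-supporting set, so no infinite run starts in the state $p_0$. If a closed walk with effect in $\Z_+^d$ were reachable from $p_0$, we could walk to it and repeat it forever. This would be an infinite run from $(p_0,n)$ for any $n$ with sufficiently large coordinates.
\end{proof}

\section{Quantitative non-uniform ISS small-gain theorem}

We first estimate the time needed to halve a bound on the components. A component that is still large at a late time must be supported by a neighbor that was large slightly earlier. Following these supports backward in time produces a run of a terminating VASS. Put $b:=\max_{z\in Z}|z|$.

\begin{lemma}\label{lem:half}
Let Assumptions~\ref{ass:iss} and~\ref{ass:mbi} hold. Let $R>0$, put $\delta:=\frac13\xi^{-1}(R/2)$, and let $m,T\in\N$ satisfy
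\begin{equation}\label{eq:mT}
m\delta\ge R,\qquad\beta(R,T)\le\delta.
\end{equation}
Then there is $V\in\Vc_d(m,b)$ with the following property. Let $(Y_n)$ be as in Lemma~\ref{lem:tails}, with $\hat\gamma(\|u\|)\le R$. Let $S,S^+:I\to\Z_+$ be such that $Y_n(S(n))\le R$ for all $n\in I$, and such that
\begin{equation}\label{eq:S}
S^+(n)\ge(L+1)T+S(n'')
\end{equation}
whenever a run of $V$ of length $L\ge0$ leads from the position $n$ to a position $n'$, and $n''\in I$ satisfies $|n''-n'|\le b$. Then $Y_n(S^+(n))\le R/2$ for all $n\in I$.
\end{lemma}

\begin{proof}
\textbf{Construction of $V$.}
Let $P:=\{1,\dots,m\}$. For $h\in\{0,\dots,m\}^Z$ put
\[
A(h):=\{(z,h_z+1):z\in Z,\ h_z<m\}.
\]
Let $\Ac_p$ consist of the trivial clause $\{(0,p)\}$ and of all clauses $A(h)$ with
\begin{equation}\label{eq:clause}
\mu(\delta h)+2\delta\le(p-1)\delta.
\end{equation}

Let $H$ be self-supporting. Define $g_n:=\max\{p:(p,n)\in H\}$, with $g_n:=0$ if there is no such $p$. Suppose that $p:=g_n\ge1$, and put $h:=(g_{n+z})_{z\in Z}$. If \eqref{eq:clause} held, the clause $A(h)$ would give some $z$ with $(g_{n+z}+1,n+z)\in H$, contrary to the definition of $g$. So \eqref{eq:clause} fails, and we conclude that $\delta g\le\Gamma(\delta g)+3\delta\one$. By Assumption~\ref{ass:mbi}, $\delta\|g\|\le\xi(3\delta)=R/2$.

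Thus the state $p_0:=\lfloor R/(2\delta)\rfloor+1$, which belongs to $P$ by \eqref{eq:mT}, occurs in no self-supporting set. Let $V$ be the terminating VASS given by Lemma~\ref{lem:select}.

\smallskip\noindent\textbf{Tracing a large component backward.}
The condition $\hat\gamma(\|u\|)\le R$ means that $\gamma(\|u\|)\le\delta$. Suppose that $Y_n(t)>R/2$ for some $n\in I$ and $t:=S^+(n)$. We show by induction that for every $L\in\Z_+$ some run of length $L$ leads from $(p_0,n)$ to a configuration $(p,n')$ with
\begin{equation}\label{eq:invariant}
Y_{n'}(t-LT)>(p-1)\delta.
\end{equation}
For large $L$ this contradicts \eqref{eq:S}.

For $L=0$, \eqref{eq:invariant} holds because $(p_0-1)\delta\le R/2$. Given such a run of length $L$, put $t':=t-(L+1)T$. By \eqref{eq:S}, we have $t'\ge0$, and $Y_{n''}(t')\le R$ whenever $|n''-n'|\le b$.

If the clause selected at $p$ is trivial, we extend the run by the edge $(p,0,p)$. This preserves \eqref{eq:invariant}, as $Y_{n'}$ is nonincreasing. Otherwise the selected clause is $A(h)$ for some $h$ satisfying \eqref{eq:clause}. By \eqref{eq:invariant}, \eqref{eq:step} and \eqref{eq:mT},
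\[
\mu(\delta h)+2\delta<Y_{n'}(t'+T)\le\mu\big((Y_{n'+z}(t'))_{z\in Z}\big)+2\delta.
\]
Since $\mu$ is nondecreasing, $Y_{n'+z}(t')>\delta h_z$ for some $z\in Z$. It follows that $n'+z\in I$, and that $\delta h_z<R\le m\delta$. So $(p,z,h_z+1)$ is an edge of $V$. It extends the run and preserves \eqref{eq:invariant}.
\end{proof}

\begin{theorem}[Small-gain theorem with rates]\label{thm:upper}
Let the interconnection $\Sigma$ on $\Z_+^d$ be well-defined and satisfy Assumptions~\ref{ass:iss} and~\ref{ass:mbi}. Then $\Sigma$ is non-uniformly ISS, and the following holds.
\begin{enumerate}[label=(\roman*)]
\item For all $r,\ep>0$ there is $c\in\N$, depending only on $d,Z,\beta,\xi,r,\ep$, such that
\[
\tau(N,r,\ep)\le c\,\Phi_d(N,c),\qquad N\in\N.
\]
\item If $\Sigma$ has linear bounds \eqref{eq:linear}, then there is $c\in\N$, depending only on $d,Z,C$, such that
\[
\tau(N,r,2^{-k}r)\le c\,\Phi_d(N,ck),\qquad N,k\in\N,\quad r>0.
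\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\|x\|\le r$ and $u\in\Uc$. Put $R_j:=2^{-j}\xi(2\beta(r,0))$, and choose $J\in\N$ with $R_J\le\ep$. Choose $m$ and $T$ so large that \eqref{eq:mT} holds for each of the values $R=R_0,\dots,R_{J-1}$. Let $c_0$ be the constant of Lemma~\ref{lem:runs} for $d,m,b$. With $\langle n\rangle:=\max\{1,|n|\}$, define
\[
S_j(n):=\begin{cases}T(mn+c_0j),&d=1,\\ T(2c_0^2)^j\langle n\rangle^2,&d=2,\\ T\,F_{d-1}^{\circ(c_0+1)j}(\langle n\rangle),&d\ge3.\end{cases}
\]
Then $S_j\le S_{j+1}$. The pair $(S,S^+)=(S_j,S_{j+1})$ satisfies \eqref{eq:S} for every $V\in\Vc_d(m,b)$. Indeed, by Lemma~\ref{lem:runs}, the number $L+1+S_j(n'')/T$ is at most
\[
mn+c_0+c_0j,\qquad
\big(c_0+(2c_0^2)^jc_0^2\big)\langle n\rangle^2,\qquad
2F_{d-1}^{\circ((c_0+1)j+c_0)}(\langle n\rangle)
\]
in the three cases, and each of these bounds is at most $S_{j+1}(n)/T$.

We claim that
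\begin{equation}\label{eq:induction}
Y_n(S_j(n))\le\max\{R_j,\hat\gamma(\|u\|)\},\qquad n\in I,\quad0\le j\le J.
\end{equation}
For $j=0$ this follows from \eqref{eq:ugs} and $\xi(s+s')\le\max\{\xi(2s),\xi(2s')\}$. Suppose that \eqref{eq:induction} holds for some $j<J$. If $\hat\gamma(\|u\|)\le R_j$, then Lemma~\ref{lem:half} with $R=R_j$ gives it for $j+1$. Otherwise $Y_n(S_{j+1}(n))\le Y_n(S_j(n))\le\hat\gamma(\|u\|)$. This proves \eqref{eq:induction}. Hence, with $c_1\in\N$ depending only on $d,m,b$,
\[
\tau(N,r,\ep)\le\max_{|n|\le N}S_J(n)\le c_1T\,\Phi_d(N,c_1J).
\]
This gives (i). Together with \eqref{eq:ugs}, it gives non-uniform ISS.

Under \eqref{eq:linear} we have $\delta=R/(6C)$, so \eqref{eq:mT} reads $m\ge6C$ and $6C^2e^{-T/C}\le1$. Thus $m$ and $T$ can be chosen to depend only on $C$. Moreover, $R_0=2C^2r$. For $\ep=2^{-k}r$ we can therefore take $J=k+k_0\le(1+k_0)k$, where $k_0:=\lceil\log_2(2C^2)\rceil$. This gives (ii).
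\end{proof}

\begin{corollary}\label{cor:upper}
Under the assumptions of Theorem~\ref{thm:upper}(ii), there are $\rho>0$ and numbers $M_n>0$ such that for all $n\in I$, $x\in X$, $u\in\Uc$ and $t\ge1$
\[
\|\phi_n(t,x,u)\|\le M_n2^{-\rho\alpha_d(t)}\|x\|+\hat\gamma(\|u\|).
\]
\end{corollary}

\begin{proof}
Let $c$ be as in Theorem~\ref{thm:upper}(ii), and put $N:=\langle n\rangle$ and $c_N:=c+(c+2)N$. Then
\[
c\,\Phi_d(N,ck)<F_d(c^2k+c_N),\qquad k\in\N.
\]
This is immediate for $d\le2$. For $d\ge3$, \eqref{eq:F} gives $cF_{d-1}^{\circ ck}(N)<F_{d-1}^{\circ(ck+c)}(N)\le F_d(ck+c+N)$.

Given $t\ge1$, put $k:=\lfloor(\alpha_d(t)-c_N)/c^2\rfloor$. If $k\ge1$, then $t>\tau(N,r,2^{-k}r)$ for all $r>0$. If $k\le0$, we use \eqref{eq:ugs}. In both cases $\|\phi_n(t,x,u)\|\le C^22^{-k}\|x\|+\hat\gamma(\|u\|)$. The claim follows with $\rho:=c^{-2}$ and $M_n:=C^22^{1+\rho c_N}$.
\end{proof}

\section{Sharpness of the rates}

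In this section $Z:=\{\pm e_1,\dots,\pm e_d\}$. Given globally Lipschitz functions $\gamma_z\in\Kinf$, let $\mu$ be either of the functions
\begin{equation}\label{eq:mu}
\mu(s)=\max_{z\in Z}\gamma_z(s_z),\qquad\mu(s)=\sum_{z\in Z}\gamma_z(s_z).
\end{equation}
Consider the network
\begin{equation}\label{eq:ode}
\dot x_n=-x_n+\mu\big((|x_{n+z}|)_{z\in Z}\big)+u,\qquad n\in I,
\end{equation}
with scalar states and bounded piecewise continuous scalar inputs. Its right-hand side is globally Lipschitz on $\ell_\infty(I)$, so the interconnection is well-defined. By variation of constants, Assumption~\ref{ass:iss} holds with $\beta(r,t)=re^{-t}$ and $\gamma=\id$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\in\N$ there are globally Lipschitz gains $\gamma_z\in\Kinf$, $z\in Z$, and $c\in\N$ such that the following holds for both choices in \eqref{eq:mu}.
\begin{enumerate}[label=(\roman*)]
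\item The network \eqref{eq:ode} satisfies Assumptions~\ref{ass:iss} and~\ref{ass:mbi} and has linear bounds.
\item For every $N\in\N$ there is a site $n(N)$ with $|n(N)|\le N$ such that for all $r>0$ and $k\in\N$
\begin{equation}\label{eq:lower}
\phi_{n(N)}(t,r\one,0)>2^{-ck}r,\qquad0\le t\le\tfrac17\Phi_d(N,k).
\end{equation}
In particular, $\tau(N,r,2^{-ck}r)\ge\frac17\Phi_d(N,k)$.
\end{enumerate}
\end{theorem}

The idea is to represent the state $p$ of a VASS by the signal level $\lambda^p$, for a fixed $\lambda>1$. An edge $(p,z,q)$ becomes a gain that holds $x_n$ above $\lambda^p$ as long as $x_{n+z}$ is not much below $\lambda^q$. Gains are monotone, so a neighbor at a higher level serves equally well. The VASS must therefore terminate even if its state may jump upward at any moment.

\begin{definition}
Let $E\subset\Z\times Z\times\Z$. A \emph{weak run} of $E$ from $n\in I$ is a sequence of edges $(p_j,z_j,q_j)\in E$ such that $q_j\le p_{j+1}$ for consecutive edges and all positions $n+z_1+\dots+z_j$ lie in $I$.
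\end{definition}

If $E$ has the states $1,\dots,m$, we define its \emph{copies} $E_\kappa:=\{(p+\kappa m,z,q+\kappa m):(p,z,q)\in E\}$ for $\kappa\in\Z$, and we put $E_\infty:=\bigcup_\kappa E_\kappa$. A weak run of $E_\infty$ can always continue in a higher copy, and it never returns to a lower one.

\begin{lemma}\label{lem:program}
For every $d\in\N$ there are $m\in\N$ and $E\subset\{1,\dots,m\}\times Z\times\{1,\dots,m\}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $E$ has no infinite weak run.
\item For every $N\in\N$ there is $n(N)\in I$ with $|n(N)|\le N$ and the following property. For each $k\in\N$, the union of any $k$ consecutive copies of $E$ has a weak run from $n(N)$ of length at least $N$ if $d=1$, and at least $\frac12\Phi_d(N,k)$ if $d\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take $m=1$, $E=\{(1,-e_1,1)\}$ and $n(N)=Ne_1$.

For $d\ge2$ we assemble $E$ from blocks. Let $i\ne j$ and $\nu\in\{1,2\}$. A \emph{block of type $(i,j,\nu)$} with top state $\sigma$ has the states $\sigma-\nu,\dots,\sigma$ and the edges
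\[
(\sigma,-e_i,\sigma-\nu),\qquad(p,e_j,p+1)\quad\text{for }\sigma-\nu\le p<\sigma.
\]
A \emph{turn} goes once around this cycle, starting at $\sigma$ unless stated otherwise. It is possible if $n_i\ge1$, and its effect is $\nu e_j-e_i$.

No infinite weak run uses only the edges of one block. Indeed, all these edges but the first raise the state. So the first edge would be used infinitely often, while the $i$-th coordinate is never increased.

\smallskip\noindent\textbf{Dimension two.}
Let $m=7$. Take three blocks on the states $\{1,2\}$, $\{3,4\}$, $\{5,6,7\}$, of types $(1,2,1)$, $(2,1,1)$, $(1,2,2)$, respectively. Add the \emph{return edge} $(3,-e_1,2)$.

A weak run that enters the third block stays there, so an infinite weak run uses only the states $1,\dots,4$. Put $\pi(1)=2$, $\pi(2)=\pi(3)=1$ and $\pi(4)=0$. The nonnegative number $n_1+n_2+\pi(p)$ is preserved by the edges of the first two blocks. It is not increased by an upward jump of the state $p$, and it drops by one along the return edge. So the return edge is used finitely often, and the run eventually stays in one block. This is impossible, and (a) follows.

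For (b), let $n(N):=Ne_2$. From the position $Me_2$, we reach $2Me_2$ by $M$ turns of the second block followed by $M$ turns of the third. Doing this in each of the first $k-1$ copies, we arrive at $Me_2$ with $M=2^{k-1}N$.

In the last copy, make $M$ turns of the second block starting at the state $3$, take the return edge, and make $M-1$ turns of the first block. This takes more than $2M$ steps and ends in the state $2$ at the position $(M-1)e_2$. Repeat until the origin is reached. The total length is at least $M^2=4^{k-1}N^2\ge\frac12\Phi_2(N,k)$.

\smallskip\noindent\textbf{Dimension $d\ge3$.}
Let $m=2d+1$. Take $d$ disjoint blocks with top states $\sigma_1<\dots<\sigma_d$. Block $1$ has type $(1,2,1)$, block $2$ has type $(2,1,2)$, and block $j$ has type $(1,j,1)$ for $3\le j\le d$. Add the return edges
\[
(\sigma_j,-e_{j+1},\sigma_1),\qquad2\le j\le d-1.
\]

Suppose that there is an infinite weak run. Let $j$ be the highest block that contains the sources of infinitely many of its steps. From some step on, no source lies in a higher block. If $2\le j\le d-1$, then the coordinate $j+1$ is increased only in block $j+1$, so the return edge from block $j$ is used finitely often. For the other values of $j$ there is no such edge. Hence the run eventually stays in block $j$. This is impossible, and (a) follows.

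For $3\le j\le d$ and $N\in\N$, put $y_j(N):=e_1+(N-1)e_j$. We construct weak runs
\[
U_j(N)\ \text{ from }y_j(N)\text{ to }F_{j-1}(N)e_1,\qquad
W_j(N)\ \text{ from }y_j(N)\text{ to }y_j(F_{j-1}(N)).
\]
Both start in the state $\sigma_1$. The first ends in $\sigma_2$, and the second ends in $\sigma_j$. Once $U_j(N)$ is known, $W_j(N)$ is obtained by appending $F_{j-1}(N)-1\ge1$ turns of block $j$. Note that a weak run remains one if its positions are translated by a vector in $I$.

To define $U_3(N)$, observe that $M$ turns of block $1$ followed by $M$ turns of block $2$ lead from $Me_1$ to $2Me_1$. Perform $N$ such doublings, separated by $N-1$ uses of the edge $(\sigma_2,-e_3,\sigma_1)$. This leads from $y_3(N)$ to $2^Ne_1=F_2(N)e_1$.

To define $U_{j+1}(N)$, start at $y_{j+1}(N)=y_j(1)+(N-1)e_{j+1}$, and put $M_l:=F_{j-1}^{\circ l}(1)$. For $l=0,\dots,N-2$, perform $W_j(M_l)$ followed by the edge $(\sigma_j,-e_{j+1},\sigma_1)$. This leads to $y_j(M_{N-1})$. Finish with $U_j(M_{N-1})$, which ends at $M_Ne_1=F_j(N)e_1$.

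The run $W_d(N)$ has length at least $2(F_{d-1}(N)-1)\ge F_{d-1}(N)$. Put $n(N):=y_d(N)$, and perform $W_d(N),W_d(F_{d-1}(N)),\dots$ in the $k$ successive copies. The last of these runs has length at least $F_{d-1}^{\circ k}(N)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m$ and $E$ from Lemma~\ref{lem:program}, and let $\lambda:=8d$. Let $\psi(s):=\min\{1,\max\{0,4s-2\}\}$, so that $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$. For $z\in Z$ and $s\ge0$ define, with $\sup\emptyset:=0$,
\begin{equation}\label{eq:gains}
g_z(s):=\sup\big\{\lambda^p\psi(\lambda^{-q}s):(p,z,q)\in E_\infty\big\},\qquad
\gamma_z(s):=g_z(s)+\lambda^{-m-1}s.
\end{equation}
Each function under the supremum is nondecreasing, vanishes at zero and has Lipschitz constant $4\lambda^{p-q}\le4\lambda^m$. Hence $\gamma_z$ is globally Lipschitz and belongs to $\Kinf$.

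\smallskip\noindent\textbf{The small-gain condition.}
Let $v,w\in\ell_\infty(I)^+$ satisfy $v\le\Gamma(v)+w$ and $v\ne0$. For both choices of $\mu$,
\[
v_n\le\sum_{z\in Z}g_z(v_{n+z})+\omega,\qquad\text{where }\omega:=\|w\|+\tfrac14\lambda^{-m}\|v\|>0.
\]
Let $q_*$ be the least integer of the form $\kappa m+1$, $\kappa\in\Z$, with $\lambda^{q_*}\ge4\omega$. Then $\lambda^{q_*}<4\lambda^m\omega$. Call a pair $(q,n)\in\Z\times I$ \emph{active} if $q\ge q_*$ and $v_n>\lambda^q/2$.

Let $(q,n)$ be active. Then $\sum_zg_z(v_{n+z})>\lambda^q/4$, so one of the $2d$ terms exceeds $\lambda^{q-1}$. Thus there is $(p,z,q')\in E_\infty$ with
\[
\lambda^p\psi(\lambda^{-q'}v_{n+z})>\lambda^{q-1}.
\]
This forces $p\ge q$ and $v_{n+z}>\lambda^{q'}/2$. In particular, $n+z\in I$. Also $q'\ge q_*$, because $p$ and $q'$ belong to the same copy and $q_*$ is the lowest state of a copy. So $(q',n+z)$ is active.

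Iterating, one active pair produces an infinite weak run of $E_\infty$ whose targets $q'$ satisfy $\lambda^{q'}<2\|v\|$. The index of the copy is nondecreasing and bounded along this run, so it is eventually constant. This contradicts Lemma~\ref{lem:program}(a). Hence no pair is active, and
\[
\|v\|\le\tfrac12\lambda^{q_*}<2\lambda^m\omega=2\lambda^m\|w\|+\tfrac12\|v\|.
\]
So Assumption~\ref{ass:mbi} holds with $\xi(s)=4\lambda^ms$. This proves (i).

\smallskip\noindent\textbf{Weak runs delay the decay.}
Write $x_n(t):=\phi_n(t,r\one,0)$ and $\vartheta:=\ln\frac43>\frac27$. Since $\dot x_n\ge-x_n$, we have $x_n(t)\ge re^{-t}>0$. Consider a weak run of $E_\infty$ from $n$, with length $L\ge1$ and first edge $(p,z,q)$, all of whose states $l$ satisfy $\lambda^l\le r$. We show by induction on $L$ that
\begin{equation}\label{eq:hold}
x_n(t)\ge\lambda^p,\qquad0\le t\le L\vartheta.
\end{equation}
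First, $x_{n+z}\ge\lambda^q$ on $[0,(L-1)\vartheta]$. For $L=1$ this holds because $x_{n+z}(0)=r$. For $L>1$ it follows from the induction hypothesis for the rest of the run, whose first source is at least $q$. As $\dot x_{n+z}\ge-x_{n+z}$, we obtain $x_{n+z}\ge\frac34\lambda^q$ on $[0,L\vartheta]$. On this interval, \eqref{eq:gains} gives $\dot x_n\ge-x_n+\lambda^p$. Since $x_n(0)=r\ge\lambda^p$, \eqref{eq:hold} follows.

\smallskip\noindent\textbf{The estimate \eqref{eq:lower}.}
Put $c:=\lceil2m\log_2\lambda\rceil$, and choose $\kappa\in\Z$ with $\lambda^{\kappa m}\le r<\lambda^{(\kappa+1)m}$. All states $l$ of the copies $E_{\kappa-k},\dots,E_{\kappa-1}$ satisfy
\[
r\ge\lambda^l>\lambda^{-(k+1)m}r\ge2^{-ck}r.
\]
Apply \eqref{eq:hold} to the weak run that Lemma~\ref{lem:program}(b) provides in these copies. For $d\ge2$ this gives \eqref{eq:lower}. For $d=1$ it gives $x_{n(N)}(t)>2^{-ck}r$ for $t\le\frac27N$. The same inequality holds for $t\le k$, because $x_{n(N)}(t)\ge re^{-t}$ and $c\ge2$. It remains to note that $\max\{\frac27N,k\}\ge\frac17(N+k)$.
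\end{proof}

Taking $k=1$ and letting $N\to\infty$ in \eqref{eq:lower}, we see that these networks are not ISS. Taking $N=1$, we obtain the counterpart of Corollary~\ref{cor:upper}.

\begin{corollary}\label{cor:lower}
For the networks of Theorem~\ref{thm:lower}, the site $n(1)$ next to the corner satisfies
\[
\phi_{n(1)}(t,\one,0)\ge2^{-14c(\alpha_d(t)+1)},\qquad t\ge1.
\]
\end{corollary}

\begin{proof}
Put $j:=\alpha_d(t)+1$, so that $F_d(j)>t$. In every dimension, $\Phi_d(1,k)\ge\frac12F_d(k)$. Also $F_d(14j)\ge14F_d(j)$, by linearity if $d=1$ and by \eqref{eq:F} if $d\ge2$. Hence $t\le\frac17\Phi_d(1,14j)$, and \eqref{eq:lower} applies with $k=14j$.
\end{proof}

\begin{remark}
The gains \eqref{eq:gains} are self-similar near zero, but the growth of the settling time in $N$ does not rely on this. Let $d\ge2$, fix $k$, and keep only the copies $E_0,\dots,E_{k-1}$ in \eqref{eq:gains}. The gains become piecewise linear with finitely many pieces. They do not increase, so Assumption~\ref{ass:mbi} holds with the same $\xi$. The proof of \eqref{eq:lower} for this $k$ and $r=\lambda^{km}$ is unchanged.
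\end{remark}

\begin{remark}\label{rem:no-rate}
Spatial invariance cannot be dropped from Theorem~\ref{thm:upper}, even for $d=1$ and linear bounds. Let $0\ge P_0\ge P_1\ge\dots$ be integers tending to $-\infty$, and consider
\[
\dot x_n=-x_n+\sup_{p\in\Z,\ p\le P_n}8^p\psi(8^{-p}|x_{n+1}|)+\tfrac1{64}|x_{n+1}|+u,\qquad n\in\Z_+.
\]
This is the above construction with $m=1$ and $\lambda=8$, where the site $n$ has the edges $(p,e_1,p)$ for $p\le P_n$. An active pair would give $P_n\ge q_*$ for all large $n$, which is false. So the small-gain condition holds with $\xi(s)=32s$. On the other hand, the proof of \eqref{eq:hold} gives $\phi_0(t,\one,0)\ge8^{P_L}$ for $t\le L\vartheta$. As $P_L$ may tend to $-\infty$ arbitrarily slowly, no decay rate is valid for all these networks.
\end{remark}

\section{Applications to finite subnetworks}

For $Q\subset I$, let $\Sigma_Q$ be the interconnection of the systems $\Sigma_n$, $n\in Q$, in which all inputs from sites outside $Q$ are zero. Denote its transition map by $\phi^Q$. For a network of unknown size, one needs estimates that do not depend on $Q$. Theorem~6.1 of \cite{Mir21} gives ISS of every well-defined finite subnetwork, and Remark~6.1 there notes that both the transient bound and the gain may depend on $Q$. In our setting the gain can be chosen independently of $Q$, and we can identify the best componentwise transient bound with this property.

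\begin{theorem}[Rates for subnetworks]\label{thm:finite}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let Assumptions~\ref{ass:iss} and~\ref{ass:mbi} hold. Then every well-defined $\Sigma_Q$ satisfies the estimate of Theorem~\ref{thm:upper}(i). Under \eqref{eq:linear}, it also satisfies those of Theorem~\ref{thm:upper}(ii) and Corollary~\ref{cor:upper}. The gain $\hat\gamma$ and all constants are independent of $Q$.
\item For the networks of Theorem~\ref{thm:lower} and all $N,k\in\N$ and $r>0$, there is a finite set $Q$ containing $n(N)$ such that \eqref{eq:lower} holds for $\phi^Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Set $\phi^Q_n:=0$ for $n\notin Q$. The inequalities in Lemma~\ref{lem:tails} and in its proof hold at the sites of $Q$ for the same reasons as before, and they hold trivially at the other sites. The later proofs use only \eqref{eq:ugs}, \eqref{eq:step} and the monotonicity of the functions $Y_n$.

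(ii) Let $Q$ be the set of positions of the weak run used in the proof of \eqref{eq:lower}. The proof of \eqref{eq:hold} involves only these sites, so it applies to $\Sigma_Q$.
\end{proof}

\begin{remark}
By part (ii), the slow rates are not caused by the passage to an infinite model. For instance, consider the finite subnetworks of the three-dimensional network of Theorem~\ref{thm:lower} that contain the site $n(1)$. Each of them is ISS. Yet, by the proof of Corollary~\ref{cor:lower}, any $\KL$-bound $\tilde\beta$ for the component $n(1)$ that is valid for all of them satisfies $\tilde\beta(1,t)\ge2^{-14c(\alpha_3(t)+1)}$ for $t\ge1$.
\end{remark}

\end{document}
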